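\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{Random-Walk Excursions and Critical Fluctuations of Network Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the loss statistics found by Yurkevich, Lerner, Stepanenko and Constantinou for a stationary buffer of capacity $L$ whose content performs a $\pm1$ random walk. Comparing two buffers fed by the same packets expresses the covariance of losses through the tail of a series of nonnegative terms. The sum of that series is fixed by the mean loss rate. The long-time variance then follows by differentiating the mean, and the critical power laws, at times which are large but small compared with $L^2$, follow from one termwise inequality. Neither step uses eigenfunctions. We also recover the exact variance for every load, capacity and observation time, and correct some of the published limiting forms.
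\end{abstract}

\maketitle

A communication network loses data whenever a packet reaches a node whose memory is full. The damage depends on how the losses are grouped in time as well as on their number, since a burst can disable a node which would tolerate the same losses evenly spread. One therefore needs to know the fluctuations and the temporal correlations of the loss rate.

Yurkevich, Lerner, Stepanenko and Constantinou \cite{YLSC} calculated both for a single buffer described by a random walk (RW) between two walls. At the critical load they found that the ratio of variance to mean grows as the square root of the observation time, and that correlations decay as the inverse square root of the separation. Their method is the spectral one (cf.\ Ref.~\cite{Feller}, Sec.~XVI.3). It requires the left and right eigenfunctions of a non-symmetric matrix with load-dependent boundary conditions, their normalization, and the evaluation of a spectral sum in each regime. Later accounts \cite{SCYL,LYSC} quote these results and treat a diffusion model by Laplace transform. The long-time variance for such a diffusion goes back to Refs.~\cite{BW,Williams}.

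In this Letter we obtain the saturated variance and both power laws from the \textit{mean} loss rate, with no eigenvalue problem to solve and no spectral sum to evaluate. The starting point is an identity between loss correlations and excursions of a free RW, which we prove in one paragraph. It is an instance of the known duality between reflection and absorption \cite{Siegmund}. Its closest precedents are the relation between return probabilities and first-return tails of Dette \textit{et al.}\ \cite{Dette} and the busy-period representations of the M/M/1 queue of Abate and Whitt \cite{AW}. Our contribution is to use it as a sum rule. The remaining formulae of Ref.~\cite{YLSC} follow from the same identity and an ordinary sine series.

We consider the model of Ref.~\cite{YLSC}, in which the queue length obeys
\begin{align}\label{model}
\ell_{n+1}=\min\{L,\max\{0,\ell_n+\eta_n\}\}\,.
\end{align}
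Here $L\ge1$, and the $\eta_n$ are independent, equal to $1$ with probability $p\in(0,1)$ and to $-1$ otherwise. Step $n$ is a \textit{loss} if $\ell_n=L$ and $\eta_n=1$, and is \textit{idle} if $\ell_n=0$ and $\eta_n=-1$. Let $J_n$ be the indicator of a loss, let $\mathcal L_N(n_0)=\sum_{n=n_0+1}^{n_0+N}J_n$, and let $\delta\mathcal L_N=\mathcal L_N-\langle\mathcal L_N\rangle$, with all averages taken in the stationary state. The quantities to be found are the mean rate $\rho=\langle\mathcal L_N\rangle/N$, the compressibility and, for $M>N$, the correlation function:
\begin{align*}
\chi_N&=\frac{\langle\delta\mathcal L_N^2\rangle}{\langle\mathcal L_N\rangle}\,,&
R_2(N,M)&=\frac{\langle\delta\mathcal L_N(0)\,\delta\mathcal L_N(M)\rangle}{\langle\delta\mathcal L_N^2\rangle}\,.
\end{align*}
We use the notation
\begin{gather*}
K=L+1,\quad q=\frac p{1-p}=e^{2\theta},\quad v=2p-1=\tanh\theta,\\
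\sigma=2\sqrt{p(1-p)}=\frac1{\cosh\theta},\quad N_0=\frac1{v^2+(\pi/L)^2}\,.
\end{gather*}
Limits are taken along arbitrary sequences of parameters: $a\ll b$ means $a/b\to0$ and $a\simeq b$ means $a/b\to1$. Constants in $O(\cdot)$ are absolute.

By detailed balance the stationary weight of $\ell$ is proportional to $q^\ell$. Hence
\begin{align}\label{mean}
\rho=\frac{p\,q^L}{1+q+\dots+q^L}=\frac v2\,(1+\coth K\theta)\,,
\end{align}
which equals $1/(2K)$ at $p=\frac12$. For fixed $p$ and $L\gg1$ this gives $\rho\simeq v$ if $p>\frac12$ and $\rho\simeq|v|q^K$ if $p<\frac12$, which is the transition from finite to exponentially small losses. (The exact mean in Ref.~\cite{YLSC} is the same, but the limits printed there for $p\le\frac12$ lack a factor $p$.)

To treat fluctuations, let $u_n$ be the probability of a loss at step $n\ge1$ in a buffer which is full at time $1$. Then $u_1=p$, and $u_n\to\rho$ because the chain is finite, irreducible and aperiodic. A loss at step $0$ leaves the buffer full, so the covariance of $J_0$ and $J_n$ is $\rho h_n$, where $h_n=u_n-\rho$. Summing over pairs of steps gives
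\begin{align}
\chi_N&=1-\rho+2\sum_{n=1}^{N-1}\Bigl(1-\frac nN\Bigr)h_n\,,\label{chi-h}\\
\chi_NR_2(N,M)&=\sum_{|n|<N}\Bigl(1-\frac{|n|}N\Bigr)h_{M+n}\,.\label{R-h}
\end{align}

Now feed the same sequence $\eta$ to two buffers, starting $A$ full at time $1$ and $B$ full at time $2$. They have a loss at step $m\ge2$ with probabilities $u_m$ and $u_{m-1}$, respectively. If $\eta_1=1$, they coincide from time $2$ on. If $\eta_1=-1$, then $B$ holds one unit more than $A$. This difference survives until $B$ has a loss or $A$ has an idle step, and either event makes the buffers coincide forever. Thus $A$ never has a loss at step $m$ without $B$. Moreover, $B$ alone has one exactly when $A$ leaves $L$ at step $1$ and first regains $L$ at step $m$, with no idle step in between. For the free RW $S_i=\eta_1+\dots+\eta_i$ this is the event
\begin{align}\label{exc}
-L\le S_i\le-1\quad(0<i<m)\,,\qquad S_m=0\,,
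\end{align}
an excursion of length $m$ and depth at most $L$.

Let $f_m$ be the probability of the event (\ref{exc}) for the \textit{unbiased} RW; it vanishes for odd $m$. An excursion has equally many steps up and down, so the bias multiplies its probability by $\sigma^m$. We have shown that $u_{m-1}-u_m=f_m\sigma^m$. Summing over $m>n$, and then setting $n=1$, we obtain
\begin{align}\label{key}
h_n=\sum_{m>n}f_m\sigma^m\,,\qquad \sum_{m\ge2}f_m\sigma^m=p-\rho\,.
\end{align}
The second relation is the sum rule. We apply it twice, without calculating the $f_m$.

First, the $f_m$ do not depend on $p$, so that for $\sigma<1$
\begin{align*}
\sum_{n\ge1}h_n=\sum_{m\ge2}(m-1)f_m\sigma^m=(\sigma\partial_\sigma-1)(p-\rho)\,.
\end{align*}
Here $\sigma\partial_\sigma=-\coth\theta\,\partial_\theta$ and $2(p-\rho)=1-\tanh\theta\coth K\theta$. One differentiation turns the limit $N\to\infty$ of Eq.~(\ref{chi-h}) into
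\begin{align}\label{chi-inf}
\chi_\infty=\frac{\coth K\theta}{v}-\frac K{\sinh^2K\theta}-\rho\,.
\end{align}
By monotone convergence, the value at $p=\frac12$ is the limit as $\theta\to0$. Expanding the hyperbolic functions, we find
\begin{equation}\label{limits}
\begin{aligned}
\chi_\infty&=\frac{1+o(1)}{|v|}-\max(v,0)\,,&&|v|L\gg1\,,\\
\chi_\infty&\simeq\frac{2K}3-\frac1{6K}\,,&&|v|L\ll1\,.
\end{aligned}
\end{equation}
The second line is exact at $v=0$ and gives the critical divergence $\frac23L$. The first line corrects the expression $1/|v|-1$ of Ref.~\cite{YLSC}, with which it agrees to leading order at small $v$.

Second, removing both the bias and the limit on depth can only increase each term of Eq.~(\ref{key}). That is, $f_m\sigma^m\le f_m^\infty$, where $f_m^\infty$ is the probability that the unbiased RW first returns to zero at time $m$, and does so from below. This RW avoids zero for $2j$ steps with probability $4^{-j}\binom{2j}j$ (Ref.~\cite{Feller}, Sec.~III.3). With $j=\lfloor n/2\rfloor$, symmetry and Stirling's formula give
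\begin{align*}
b_n\equiv\sum_{m>n}f_m^\infty=\frac1{2\cdot4^{j}}\binom{2j}j=\frac1{\sqrt{2\pi n}}+O(n^{-3/2})\,.
\end{align*}
The difference $b_n-h_n$ is a tail of a nonnegative series, so it is at most the whole sum, $b_1-h_1=\frac12-(p-\rho)$. Therefore, for all $n\ge1$, $p$ and $L$,
\begin{align}\label{bound}
0\le b_n-h_n\le\frac v2\coth K\theta\le\frac{|v|}2+\frac1{2K}\le\frac1{\sqrt{N_0}}\,,
\end{align}
where we used $\coth x\le1+1/x$ for $x>0$ and $|v|\le|\theta|$.

This inequality contains both power laws, since it shows that $h_n\simeq(2\pi n)^{-1/2}$ for $1\ll n\ll N_0$. Inserting it in Eq.~(\ref{chi-h}) gives
\begin{equation}\label{chiN}
\begin{aligned}
\chi_N&=c\sqrt N+O\bigl(1+N/\sqrt{N_0}\bigr)\,,\\
c&=2\int_0^1\frac{1-t}{\sqrt{2\pi t}}\,dt=\frac43\sqrt{\frac2\pi}\,,
\end{aligned}
\end{equation}
so that $\chi_N\simeq c\sqrt N$ for $1\ll N\ll N_0$. The constant is that of Ref.~\cite{YLSC}, where it appears as $2\sqrt2/\pi$ times the integral over $x>0$ of
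\begin{align*}
\frac1{x^2}\Bigl(1-\frac{1-e^{-x^2}}{x^2}\Bigr)=\int_0^1(1-t)\,e^{-tx^2}dt\,.
\end{align*}

Next let $1\ll N<M\ll N_0$ and $s=M/N$. We may replace $h_n$ by $(2\pi n)^{-1/2}$ in Eq.~(\ref{R-h}), with relative error $O(N^{-1/2}+\sqrt{M/N_0})$. The result is a Riemann sum for $\sqrt{N/2\pi}\int_{-1}^1(1-|t|)(s+t)^{-1/2}dt$, whence
\begin{align}\label{R-s}
R_2(N,M)\simeq\tfrac12\bigl[(s+1)^{3/2}-2s^{3/2}+(s-1)^{3/2}\bigr].
\end{align}
If in addition $M\gg N$, this becomes
\begin{align}\label{R2}
R_2(N,M)\simeq\frac38\sqrt{\frac NM}=c^{-1}\sqrt{\frac N{2\pi M}}\,,
\end{align}
which is the long-memory law of Ref.~\cite{YLSC}. The condition $M>N$ stated there has to be read as $M\gg N$: as $s\to1$, Eq.~(\ref{R-s}) gives $\sqrt2-1$ rather than $3/8$.

The exact variance of Ref.~\cite{YLSC} is a trigonometric sum, and to recover it we need the $f_m$ themselves. The inner $m-2$ steps of an excursion form a closed walk from the end site of a chain of $L$ sites. The adjacency matrix of this chain has orthonormal eigenvectors $\sqrt{2/K}\sin k\ell$, $1\le\ell\le L$, with eigenvalues $2\cos k$, where $k=\pi/K,\dots,L\pi/K$. This gives the classical ruin formula (cf.\ Ref.~\cite{Feller}, Sec.~XIV.5),
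\begin{align}\label{f}
f_m=\frac1{2K}\sum_k\sin^2k\,\cos^{m-2}k\,.
\end{align}
Put $\lambda_k=\sigma\cos k$. Then Eq.~(\ref{key}) reads
\begin{align*}
h_n=\frac{\sigma^2}{2K}\sum_k\frac{\sin^2k}{1-\lambda_k}\,\lambda_k^{n-1}\,,
\end{align*}
and summing the geometric progressions in Eqs.~(\ref{chi-h}) and (\ref{R-h}) yields, for all $p$, $L$ and $M>N\ge1$,
\begin{align}
\chi_N&=1-\rho+\frac{\sigma^2}K\sum_k\frac{\sin^2k}{(1-\lambda_k)^2}
\Bigl[1-\frac{1-\lambda_k^N}{N(1-\lambda_k)}\Bigr],\label{exact}\\
R_2&=\frac{\sigma^2}{2KN\chi_N}\sum_k\frac{\sin^2k\,(1-\lambda_k^N)^2}{(1-\lambda_k)^3}\,\lambda_k^{M-N}.\label{R-exact}
\end{align}
Equation (\ref{exact}) is the formula of Ref.~\cite{YLSC}. Since
\begin{align*}
2(1-\lambda_k)\ge1-\lambda_k^2\ge\max(v^2,L^{-2})\ge1/(11N_0)\,,
\end{align*}
the fraction in its square brackets lies between $0$ and $44N_0/N$. The coefficients are positive, so
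\begin{align}\label{sat}
0\le1-\chi_N/\chi_\infty\le44N_0/N\,,
\end{align}
and the value (\ref{chi-inf}) is reached for $N\gg N_0$.

It remains to find how a small bias cuts off the law (\ref{R2}). For even $m\gg1$ we have $f_m^\infty=b_m/(m-1)\simeq\phi(m)$, where $\phi(t)=(2\pi t^3)^{-1/2}$. Equation (\ref{f}) is a Riemann sum whose limit as $L\to\infty$ is $f_m^\infty$. For even $m$ its summand lies in $[0,2/m]$ and has at most four monotone pieces on $[0,\pi]$. Hence $f_m^\infty-f_m\le4/(mK)$, and $f_m\simeq\phi(m)$ for even $m$ with $1\ll m\ll L^2$. Define $w=-\ln(1-v^2)$, so that $\sigma=e^{-w/2}$. For $|v|\ll1$ and $1\ll n\ll L^2$, Eq.~(\ref{key}) now gives
\begin{align}\label{I}
h_n\simeq\tfrac12I_w(n)\,,\qquad I_w(n)=\int_n^\infty\phi(t)\,e^{-wt/2}dt\,.
\end{align}
Indeed, the integrand varies by a factor $1+o(1)$ between consecutive even integers. With $a=L/\sqrt n\gg1$, the estimate of $f_m$ applies up to $m=an$. The later terms, bounded by $f_m^\infty\sigma^m$, are negligible because rescaling $t$ gives $I_w(an)\le a^{-1/2}I_w(n)$.

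To pass from $w$ to $v^2$ when $v\ne0$, note that $e^{wn/2}I_w(n)$ decreases with $w$, whereas $we^{wn/2}I_w(n)=2\int_0^\infty\phi(n+2x/w)e^{-x}dx$ increases. As $w\simeq v^2$, it follows that $I_w(n)\simeq e^{-(w-v^2)n/2}I_{v^2}(n)$. The exponential factor tends to $1$ precisely when $nv^4\ll1$. Finally, if $N\ll M$ and $Nv^2\ll1$, a shift of $t$ by at most $N$ changes the integrand of $I_w(M)$ by a factor $1+o(1)$. The sum (\ref{R-h}) is then asymptotic to $\frac12NI_w(M)$. Integrating by parts in $I_{v^2}(M)$ and using $p\simeq\frac12$, we arrive at
\begin{align}\notag
R_2(N,M)\simeq\frac{pN}{\chi_N}\Biggl[&\sqrt{\frac2{\pi M}}\,e^{-Mv^2/2}\\
&-|v|\,\mathrm{erfc}\Bigl(|v|\sqrt{M/2}\Bigr)\Biggr]\label{erfc}
\end{align}
for $1\ll N\ll N_0$ and $N\ll M\ll\min(L^2,v^{-4})$. This is the last formula of Ref.~\cite{YLSC}, and the proof is complete. No upper limit on $M$ is stated there, but limits are needed. We have just seen this for $v^{-4}$, and Eq.~(\ref{R-exact}), which covers every $M>N$, decays exponentially at fixed $L$ even when $v=0$.

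We add proofs of two side remarks made in Ref.~\cite{YLSC}. The first is that the critical losses are Gaussian at long times but not at intermediate ones. Let $p=\frac12$. For $1\ll N\ll L^2$ we have $\langle\mathcal L_N\rangle^2/\langle\delta\mathcal L_N^2\rangle=\rho N/\chi_N\to0$. Since $\mathcal L_N\ge0$, the standardized loss is bounded below by $-o(1)$ and cannot approach the standard normal law. For $N\gg L^2$ we use the usual martingale method (see, e.g., Ref.~\cite{GW}). With $y_n=(\ell_n+\frac12)/K$, Eq.~(\ref{model}) gives
\begin{align*}
(y_n+\eta_n/K)^2&=y_{n+1}^2+(2/K)J_n\,,\\
(y_n+\eta_n/K)^4&=y_{n+1}^4+(4/K+1/K^3)J_n\,.
\end{align*}
Summing the first identity yields $\delta\mathcal L_N=\sum_n\eta_ny_n+O(K)$. The martingale on the right has increments bounded by $1$ and conditional variances $y_n^2$, with $\langle y_n^2\rangle\ge\frac14$. Summing the second identity, and using $\langle\delta\mathcal L_N^2\rangle\le\rho N\chi_\infty\le N/3$, shows that $\sum_ny_n^2$ has standard deviation $O(K\sqrt N+K^2)=o(N)$. A martingale array whose increments tend uniformly to zero, and whose total conditional variance tends to $1$ in probability, has a standard normal limit \cite{Billingsley}. Hence so does the standardized loss.

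The second remark is that the critical laws persist when a packet of two units which does not fit is discarded whole and counted as one loss. We check this at $p=\frac12$, $L\ge2$. Arrival and service alternate whichever comes first, so we may observe the queue just after service. Then $L-1-\ell_n$ evolves as the distance from the origin of an unbiased RW on a ring of $2L-1$ sites, and each visit to the origin causes a loss with probability $\frac12$. By unimodality of the binomial law, $S_n$ is a nonzero multiple of $2L-1$ with probability at most $1/L$. So $h_n=\frac12\Pr(S_n=0)+O(1/L)$, which up to $O(1/L)$ is $b_n$ for even $n$ and zero for odd $n$. This halves the leading term of $\chi_N$ in Eq.~(\ref{chiN}) and leaves Eq.~(\ref{R-s}) unchanged.

In conclusion, the memory of a loss in this model is carried by a single surplus unit in the buffer, which is itself lost if the RW completes an excursion of depth at most $L$. The total weight of these excursions is known from the mean loss rate. Its derivative determines the saturated variance, and its distance from $\frac12$ bounds the departure from the critical power laws due to both bias and finite capacity.

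\end{document}
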